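# OPTIMAL CONTEXT COMPRESSION FOR BAYESIAN TABULAR FOUNDATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen tabular foundation model (TFM) is adapted to a task by giving it a context of labeled records. Recent private methods release a short artificial context in place of the real table, but it is not known how short such a context can be. We answer this question for TFMs that perform exact Bayesian prediction under an arbitrary prior. If random contexts of geometrically distributed size with mean $n$ have excess log loss $R$, then $O(n\sqrt R)$ unweighted real records achieve squared error $O(R)$. Our method, TabSelect, finds these records in one pass using only the TFM's predictions. With $m$ records, it turns a learning curve $H/n$ into $(H/m)^2$ and a learning curve $n^{-a}$ into $m^{-2a/(2-a)}$. Both rates are optimal in the worst case, even among contexts with trained features and soft labels. We also prove that a context built without consulting the TFM that will read it cannot, in the worst case, beat random records. Finally, TabPATE-Feedback attains the optimal context size under differential privacy for tasks with noisy binary labels.

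## 1 INTRODUCTION

TFMs are pretrained to imitate the posterior predictive distribution of a prior over tasks (Müller et al., 2022; Hollmann et al., 2025). Once their weights are frozen, everything they know about a new task comes from the context. The length of that context determines the cost of inference. When the context is released privately, its length also affects the privacy cost.

Anonymous (2027) releases two kinds of private context. TabDPSGD-Context trains artificial records by differentiating through the TFM that will read them. TabPATE labels synthetic candidates by a noisy vote of teachers and does not ask the student what it already predicts. Without privacy noise, that work finds that a learned context nearly matches the full table on five of six datasets. Context sizes are studied there empirically, and neither method has an accuracy guarantee.

This leads to our question: *How many records does a context need to replace a table, and how much does it help to consult the model that will read them?* We show that consulting the model can square the error, and that in the worst case it can do no more. A random record is weak evidence, because a bias of size $b$ takes about $1/b^2$ random labels to detect. Labels chosen to push in the right direction convey it in about $1/b$ steps. The difficulty is to obtain this gain for an unknown prior, where a record that corrects one prediction may damage many others.

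Our contributions are as follows:

1. We prove lower bounds for all contexts, and stronger ones for contexts built without the student (Section 3).
2. We propose **TabSelect**, which matches the first bound. Its guarantee holds for every prior and every task, and depends only on the TFM's learning curve on that task (Section 4).
3. We propose **TabPATE-Feedback**, which reaches the same context size under differential privacy without gradients (Section 5).

Table 1: **Consulting the student changes the rate.** Worst-case squared error of the best $m$-record context over Bayesian TFMs with the given learning curve.

| Learning curve | Built without the student | Built with the student |
|---|---|---|
| $R_n\le H/n$, with $m\ge H\ge1$ | $\Theta(H/m)$ | $\Theta((H/m)^2)$ |
| $R_n=O(n^{-a})$, with $0<a<1$ | $\Theta(m^{-a})$ | $\Theta(m^{-2a/(2-a)})$ |

## 2 Background and Related Work

**Learned Contexts.** Ma et al. (2024) and Feuer et al. (2024) compress tables into trained contexts, and Anonymous (2027) makes this training private. The evidence for their accuracy is empirical. We know of no earlier rate for context compression that holds for arbitrary priors.

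**Coresets and Thinning.** Bayesian coresets and pseudocoresets approximate a posterior with a few heavily weighted records (Huggins et al., 2016; Manousakas et al., 2020). A TFM counts each record once, so these guarantees do not transfer. Unweighted subsets of size $\sqrt n$ arise in kernel thinning (Dwivedi & Mackey, 2024). Closest to our rates, Gong et al. (2024) thin the Nadaraya–Watson estimator to $m$ records with squared error $\widetilde O(m^{-2\beta/(\beta+d)})$ for $\beta$-Hölder functions of $d$ variables. Their construction uses the estimator's kernel. Our bound gives this exponent for any Bayesian predictor that learns at the rate $n^{-2\beta/(2\beta+d)}$, using only its outputs.

**Machine Teaching and Data Selection.** Zhu (2013) teaches Bayesian learners in exponential families. Ma et al. (2018) show that a subset can outperform the full sample for two specific estimators. For noiseless labels, collecting a learner's mistakes yields a compression scheme (Floyd & Warmuth, 1995), and Dasgupta et al. (2019) show that teaching an unknown learner requires interaction. Table 1 is a quantitative counterpart of the latter result for probability estimates. Our selection rule resembles that of Mindermann et al. (2022), which prefers records that a reference model predicts better than the current model. Sorscher et al. (2022) show that pruning can improve scaling laws, with an analysis for the perceptron.

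**Differential Privacy (DP).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in Y]\le e^\varepsilon\Pr[\mathcal M(D')\in Y]+\delta$ for all events $Y$ and all tables $D,D'$ that differ by adding or removing one record. PATE obtains this guarantee by aggregating teachers built on disjoint partitions (Papernot et al., 2018). Bassily et al. (2018) and Liu et al. (2021) combine it with the sparse vector technique, so that only votes on which the teachers disagree are charged. We use the same tool to charge only for corrections of the student.

**Setup and Notation.** A record is $z=(x,y)$ with $y$ in a finite set. A predictor $p$ assigns a label distribution $p(\cdot\mid x)$ to each $x$, and we abbreviate $p(z)=p(y\mid x)$. A context $\mathcal C$ is a multiset of records, and $+$ denotes union. A TFM is *Bayesian* if, for some prior $\Pi$ over predictors, its prediction is

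$$F_{\mathcal C}(z)=\frac{\mathcal L(\mathcal C+z)}{\mathcal L(\mathcal C)},\qquad \mathcal L(\mathcal C)=\int\prod_{z\in\mathcal C}\vartheta(z)\,\Pi(d\vartheta),\tag{1}$$

whenever $\mathcal L(\mathcal C)>0$. A *task* generates independent records with $x\sim P$ and $y\sim\theta(\cdot\mid x)$. We do not assume that $\theta$ is drawn from $\Pi$. For two predictors, write

$$\|p-q\|^2=\mathbb E_x\,\mathrm{TV}\big(p(\cdot\mid x),q(\cdot\mid x)\big)^2,\qquad \mathrm{KL}(p\|q)=\mathbb E_x\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big).$$

Pinsker's inequality gives $\|p-q\|^2\le\mathrm{KL}(p\|q)/2$. The *risk* of a context is $\|F_{\mathcal C}-\theta\|^2$. For binary labels, this is its excess Brier score.

Let $r_j$ be the expected value of $\mathrm{KL}(\theta\|F_{\mathcal C})$ when $\mathcal C$ consists of $j$ random records of the task. We average it over a geometric context size with mean $n$ to obtain the *learning curve*

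$$R_n=\frac1n\sum_{j\ge0}\Big(\frac n{n+1}\Big)^{j+1}r_j.\tag{2}$$

The coefficients in the sum are at most one and add up to $n$. Hence $R_n\le\frac1n\sum_{j<n}r_j$ whenever $r_j$ is nonincreasing.

## 3 Limits of Released Contexts

We first establish what no method can achieve. The builder of the context may know the task exactly and may choose any features in the feature space. It may also assign soft labels and weights, in which case the size of the context is its total weight. We consider two levels of access. An *aware* builder knows the student TFM completely. A *blind* builder outputs a context whose distribution does not depend on the student. TabDPSGD-Context is a special case of the first. Random subsets and DP synthetic tables are blind, as is TabPATE when its teachers are fixed separately from the student.

**Hard instances.** We use priors that add many small independent perturbations to the task. A perturbation of size $b$ changes the likelihood of a record by a factor $1\pm O(b)$, so ruling it out takes order $1/b$ records. A blind builder does not know the sign of the perturbation. It can rely only on the second-order effect, and therefore needs order $1/b^2$ records.

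**Results.** Theorem 1 in Appx. B proves all four lower bounds in Table 1. A random subset attains the blind rates, so a blind builder gains at most a constant factor in the worst case. The aware rates leave room for a much larger gain, which we now obtain.

## 4 TABSELECT: SELECTING RECORDS WITH STUDENT FEEDBACK

TabSelect scans $n$ records and maintains a student context, which starts empty. It uses a teacher $t$, such as the same TFM reading another part of the table.

**Selection rule.** Let $p$ be the student's current predictor and $(x,y)$ the next record. TabSelect keeps the record with probability

$$g(x,y)=\mathrm{TV}\big(t(\cdot\mid x),p(\cdot\mid x)\big)\cdot\mathbf 1\big[t(y\mid x)>p(y\mid x)\big].\tag{3}$$

For binary labels, this equals $[t(y\mid x)-p(y\mid x)]_+$. The scan stops at a uniformly random position. No record is edited or reweighted.

**Guarantee.** From a table of $2n$ records, half of which are reserved for the teacher, TabSelect returns a subset $\widetilde{\mathcal C}$ with

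$$\mathbb E|\widetilde{\mathcal C}|\le5n\sqrt{R_n},\qquad \mathbb E\|F_{\widetilde{\mathcal C}}-\theta\|^2\le34R_n.\tag{4}$$

This holds for every Bayesian TFM, every task, and any number of classes (Theorem 2 in Appx. C). It requires no smoothness, dimension, or noise assumption. In particular, training the records by gradient descent cannot improve the worst-case rate of selecting them.

**Remaining loss.** Selected records are biased, so the usual analysis of posterior convergence does not apply to them. We instead track the excess loss that the student *would still accumulate* if it continued from its current context on fresh random records. This potential is nonnegative and starts at $nR_n$.

Two facts control it. First, exchangeability lets us move a newly kept record behind the fresh ones. The potential therefore falls by the amount by which the future student predicts that record better than the present one. Second, the geometric horizon is memoryless, so the future student's excess loss is exactly the potential divided by $n$. The future student is thus close to the truth, and every correction toward the truth makes progress.

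## 5 TABPATE-FEEDBACK: SELECTING RECORDS PRIVATELY

TabSelect outputs real records and provides no privacy. TabPATE-Feedback applies the same idea to artificial records with binary labels.

**Teachers.** As in TabPATE, a fixed hash function divides the private table into $K$ partitions. Each partition is the context of one teacher $t_j$.

**Candidates.** Each step draws features $x$ from a public distribution, a uniformly random label $y$, and a threshold $U$ uniform on $[0,1]$. None of these depends on private data.

**Private selection.** Teacher $j$ votes to keep $(x,y)$ if $t_j(y\mid x)-p(y\mid x)>U$, where $p$ is the student's predictor. A noisy majority decides. Most candidates are rejected, and the sparse vector technique charges only for the accepted ones.

**Guarantee.** The release is $(\varepsilon,\delta)$-DP for every TFM, Bayesian or not. For accuracy, suppose the student is Bayesian and the task's label probabilities are bounded away from zero. Let $\Delta$ bound $R_n$ plus the teachers' mean risk, both measured under the candidate distribution. Theorem 3 in Appx. D gives risk $O(\Delta)$ with $O(n\sqrt\Delta)$ records and $K=\widetilde O(n^{1/2}\Delta^{1/4}/\varepsilon)$ teachers.

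## 6 Examples and Scope

**Parametric priors.** Suppose that, for small $\gamma$, the prior gives mass at least $\gamma^{O(d)}$ to predictors within KL divergence $\gamma$ of $\theta$. Regular $d$-parameter models satisfy this condition. Lemma 2 gives $R_n=O(d\log n/n)$, so $O(\sqrt{nd\log n})$ records achieve risk $O(d\log n/n)$.

**Smooth tasks.** If $R_n=O(n^{-2\beta/(2\beta+d)})$, then $m$ selected records achieve risk $O(m^{-2\beta/(\beta+d)})$. In the exponent, selection has the same effect as halving the dimension and then applying a further improvement, since $\frac{2\beta}{\beta+d}$ exceeds the random-sample exponent by the factor $\frac{2\beta+d}{\beta+d}$ and exceeds $\frac{2\beta}{2\beta+d/2}$ once $\beta>d/2$.

**Private release.** For a power-law learning curve and $\Delta\asymp n^{-a}$, a blind release needs order $n$ records in the worst case. Composing a privacy cost over them calls for order $\sqrt n/\varepsilon$ teachers. Feedback lowers this number by a factor $\Delta^{1/4}$, up to logarithms. We prove that the context size is optimal, but make no such claim for the number of teachers.

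**The Bayesian assumption.** Trained TFMs satisfy Eq. (1) only approximately, and they may also draw information from the distribution of the features. TabSelect tolerates an error of order $\sqrt{R_n}$ in the one identity that uses Eq. (1) (Appx. C). Some such assumption is necessary, because a non-Bayesian predictor can learn at the same rate and gain nothing from selection (Appx. B). We have not measured this error for existing TFMs and report no experiments.

## 7 Conclusions

A Bayesian TFM that reaches excess loss $R$ on a table needs only an $O(\sqrt R)$ fraction of that table to reach risk $O(R)$. This fraction is optimal in the worst case. Its predictions suffice to find the records, and no method that ignores the student has the same guarantee. For noisy binary tasks, teachers can build a context of the same size privately by voting on corrections to the student.

## AI USE STATEMENT

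This manuscript, including its proofs, was written by an AI model.

# A THE REMAINING LOSS OF A CONTEXT

Fix a Bayesian TFM, a task, and an integer $n\ge1$. Let $N$ satisfy $\Pr[N=j]=\frac1{n+1}(\frac n{n+1})^j$ for $j\ge0$. Then

$$\mathbb EN=n,\qquad\Pr[N>j]=n\Pr[N=j].\tag{5}$$

Let $G$ consist of $N$ fresh records of the task, independent of everything else, and put $\theta(G)=\prod_{z\in G}\theta(z)$. These records appear only in the analysis.

**Definition 1 (Remaining loss)** *For a context with $\mathcal L(\mathcal C)>0$, let*
$$\Phi(\mathcal C)=n\,\mathbb E_G\,\mathrm{KL}(\theta\|F_{\mathcal C+G})\in[0,\infty].$$

By Eq. (2), $\Phi(\varnothing)=nR_n$. Our first lemma computes the effect of one record on $\Phi$.

**Lemma 1 (Exchange identity)** *We have*
$$\Phi(\mathcal C)=\mathbb E_G\log\frac{\theta(G)\,\mathcal L(\mathcal C)}{\mathcal L(\mathcal C+G)}.\tag{6}$$
*If $\Phi(\mathcal C)<\infty$ and $F_{\mathcal C}(z)>0$, then*
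$$\Phi(\mathcal C+z)=\Phi(\mathcal C)-\mathbb E_G\log\frac{F_{\mathcal C+G}(z)}{F_{\mathcal C}(z)}.\tag{7}$$

*Proof:* Let $r_j(\mathcal C)$ be the expected KL divergence from $\theta$ to the prediction after $j$ fresh records are appended to $\mathcal C$. Given $N$, the chain rule shows that the logarithm in Eq. (6) has mean $\sum_{j<N}r_j(\mathcal C)$. By Eq. (5), its overall mean is
$$\sum_j\Pr[N>j]\,r_j(\mathcal C)=n\sum_j\Pr[N=j]\,r_j(\mathcal C)=\Phi(\mathcal C).$$
Since $\mathcal L$ ignores the order of records,
$$\frac{\mathcal L(\mathcal C+z)}{\mathcal L(\mathcal C+z+G)}=\frac{\mathcal L(\mathcal C)}{\mathcal L(\mathcal C+G)}\cdot\frac{F_{\mathcal C}(z)}{F_{\mathcal C+G}(z)}.$$
Substituting this into Eq. (6) for $\mathcal C+z$ gives Eq. (7). □

The following bound on the learning curve is the standard argument of Barron (1998).

**Lemma 2 (Prior mass)** *For every set $B$ of predictors with $\Pi(B)>0$,*
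$$R_n\le\frac1n\log\frac1{\Pi(B)}+\sup_{\vartheta\in B}\mathrm{KL}(\theta\|\vartheta).$$

*Proof:* Jensen's inequality gives $\log\mathcal L(G)\ge\log\Pi(B)+\mathbb E_{\vartheta\sim\Pi(\cdot\mid B)}\log\vartheta(G)$. Insert this into Eq. (6) with $\mathcal C=\varnothing$ and use $\mathbb EN=n$. □

Both of our methods rest on the next lemma, which bounds the effect of a biased record.

**Lemma 3 (One selection step)** *Let $p=F_{\mathcal C}$ and $\rho=\Phi(\mathcal C)/n<\infty$. Form $\mathcal C'$ by appending at most one record, where $(x,y)$ is appended with sub-probability law $P(dx)\,\theta(y\mid x)\,g(x,y)$ and $0\le g\le A$. Put $\bar g(x)=\max_yg(x,y)$. Then*
$$\mathbb E\Phi(\mathcal C')\le\Phi(\mathcal C)-\mathbb E_x\sum_yg(x,y)\big(\theta(y\mid x)-p(y\mid x)\big)+\sqrt{\mathbb E_x\bar g(x)^2}\,\sqrt{\rho/2}+A\rho.$$

*Proof:* Write $q=F_{\mathcal C+G}$, so that $\mathbb E_G\mathrm{KL}(\theta\|q)=\rho$. Since $\rho$ is finite, $p$ is almost surely positive on the appended record. We suppress the arguments $(x,y)$. By Eq. (7),
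$$\Phi(\mathcal C)-\mathbb E\Phi(\mathcal C')=\mathbb E_G\mathbb E_x\sum_yg\,\theta\log(q/p).$$
Let $k(u,v)=u\log(u/v)-u+v$, which is nonnegative. Then
$$\theta\log(q/p)=k(\theta,p)-k(\theta,q)+q-p\ \ge\ (\theta-p)-(\theta-q)-k(\theta,q).$$
Multiply by $g$, sum over $y$, and take expectations. The first term is the one in the statement. For the second, $\sum_yg(\theta-q)\le\bar g\,\mathrm{TV}(\theta,q)$ at every $x$. Cauchy–Schwarz and Pinsker's inequality bound its mean by $\sqrt{\mathbb E\bar g^2}\sqrt{\rho/2}$. For the third, $\sum_yk(\theta,q)$ is the KL divergence at $x$, so its contribution is at most $A\rho$. □

We accumulate these steps with an elementary recursion.

**Lemma 4 (Summation)** *Let $h_i,v_i,c\ge0$ and $\lambda\ge1$ satisfy $h_0<\infty$ and $h_{i+1}\le\lambda h_i+c-v_i$ for $0\le i<T$. Then $\sum_{i<T}v_i\le\lambda^T(h_0+Tc)$.*

*Proof:* Multiply the $i$-th inequality by $\lambda^{-(i+1)}$ and sum. The terms in $h$ telescope and $h_T\ge0$, so $\sum_{i<T}\lambda^{-(i+1)}v_i\le h_0+Tc$. Each coefficient is at least $\lambda^{-T}$. □

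# B ANALYSIS OF THE LOWER BOUNDS

Labels are binary in this section, and we identify a predictor with its probability of label 1. Let $P$ be uniform on $[0,1)$, and let $\theta$ be any task with values in $[1/4,3/4]$. A record with weight $w_z\ge0$ contributes the factor $\vartheta(z)^{w_z}$ to Eq. (1). A soft label is a pair of records whose weights add up to one.

Our priors are hypercubes of the kind used in Assouad's method. A dyadic interval $I$ of length $2^{-\ell}$ has level $\ell(I)=\ell$. Let $\psi_I$ equal $+1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

**Definition 2 (Perturbation prior)** *Fix amplitudes $b_\ell\ge0$ with $\sum_\ell b_\ell\le1/16$ and signs $\xi_I\in\{\pm1\}$. The prior $\Pi_\xi$ is the law of*
$$\vartheta=\theta+\sum_Ib_{\ell(I)}\,\xi_I\,\eta_I\,\psi_I,$$
*where the $\eta_I$ are independent and uniform on $\{0,1\}$.*

Every such $\vartheta$ takes values in $[1/8,7/8]$. Bounding KL divergence by $\chi^2$ divergence therefore gives $\mathrm{KL}(\theta\|\vartheta)\le10\|\theta-\vartheta\|^2$.

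The next lemma shows that a small context leaves one level unresolved.

**Lemma 5 (Unresolved level)** *Fix a level $\ell$ with $b=b_\ell>0$ and a context $\mathcal C$ of total weight at most $m$.*

*(i) If $m\le2^\ell/(32b)$, its risk is at least $b^2/32$ for every $\xi$.*

*(ii) If $m\le2^\ell/(128b^2)$, its risk averaged over independent uniform signs $\xi$ is at least $b^2/64$.*

*Proof:* Let $\pi_I$ be the posterior probability that $\eta_I=1$. The functions $\psi_I$ are orthogonal, so
$$\|F_{\mathcal C}-\theta\|^2=\sum_I2^{-\ell(I)}b_{\ell(I)}^2\pi_I^2.\tag{8}$$
Fix $I$ at level $\ell$, and let $m_I$ be the weight of the records with features in $I$. Switching $\eta_I$ from 0 to 1 multiplies $\vartheta(z)$ by $1+\xi_Iv_z$. Here $v_z=0$ outside $I$, and $|v_z|\le8b\le1/2$ inside it.

Let $\mathbb E_0$ denote expectation under the posterior conditioned on $\eta_I=0$. Neither $\mathbb E_0$ nor $v_z$ depends on $\xi_I$. Jensen's inequality and the bound $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ give
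$$\log\frac{\pi_I}{1-\pi_I}=\log\mathbb E_0\prod_z(1+\xi_Iv_z)^{w_z}\ge\xi_IV_I-64b^2m_I,\qquad V_I=\mathbb E_0\sum_zw_zv_z.$$
Moreover, $|V_I|\le8bm_I$.

At least half of the intervals at level $\ell$ have $m_I\le2m2^{-\ell}$. Consider one of them. In case (i), its log odds are at least $-12bm_I\ge-1$. In case (ii), $64b^2m_I\le1$ and $\xi_IV_I\ge0$ with probability at least $1/2$, so its log odds are at least $-1$ with that probability. Log odds of at least $-1$ imply $\pi_I\ge1/4$. Eq. (8) now gives both claims. □

Choosing the amplitudes yields the bounds of Table 1.

**Theorem 1 (Lower bounds)** *Fix a task as above and a blind builder whose contexts have total weight at most $m\ge1$.*

*(a) Let $H\le m$ be a power of two. Among Bayesian TFMs with $R_n\le H/n$ for all $n$, there is one on which every context of weight at most $m$ has risk at least $2^{-15}(H/m)^2$. There is also one on which the blind builder has expected risk at least $2^{-14}H/m$.*

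*(b) Let $0<a<1$. There are constants $C_a,c_a>0$ and a family of Bayesian TFMs, independent of $m$, with $R_n\le C_an^{-a}$ for all $n$. On each of them, every context of weight at most $m$ has risk at least $c_am^{-2a/(2-a)}$. On at least one of them, the blind builder has expected risk at least $c_am^{-a}$.*

*Proof:* A blind context is independent of $\xi$. We may therefore average Lemma 5(ii) over the context and then choose a sign vector that attains at least the average.

(a) Use a single nonzero amplitude $b$, at the level with $2^\ell=H$. Then $\Pi_\xi(\{\theta\})=2^{-H}$, and Lemma 2 gives $R_n\le H/n$. Apply Lemma 5(i) with $b=H/(32m)$ and Lemma 5(ii) with $b^2=H/(256m)$.

(b) Put $\beta=a/(2-2a)$ and $b_\ell=(1-2^{-\beta})2^{-\beta\ell}/16$. Apply Lemma 2 to the event that $\eta_I=0$ at all levels below $\ell$. This gives $R_n\le2^\ell/n+2^{-2\beta\ell}$. Choosing $2^\ell\asymp n^{1/(1+2\beta)}$ gives $R_n\le C_an^{-a}$, because $2\beta/(1+2\beta)=a$.

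The smallest level allowed in Lemma 5(i) has $2^\ell\asymp m^{1/(1+\beta)}$, so $b_\ell^2\asymp m^{-2\beta/(1+\beta)}=m^{-2a/(2-a)}$. The smallest level allowed in Lemma 5(ii) has $2^\ell\asymp m^{1/(1+2\beta)}$, so $b_\ell^2\asymp m^{-a}$. □

**Random records attain the blind rates.** Since $(\frac m{m+1})^m\ge1/e$, Eq. (2) implies
$$\frac1m\sum_{j<m}r_j\le eR_m.\tag{9}$$
A random context whose size is uniform on $\{0,\dots,m-1\}$ thus has expected risk at most $eR_m/2$.

**A learning curve alone does not suffice.** Modify a TFM from part (b) as follows. On a context of $j$ records, replace $\pi_I$ by $1/2$ at every level with $2^\ell>(j+1)^{1-a}$. By Eq. (8), these levels contribute $\Theta((j+1)^{-a})$ to the risk. The new excess log loss is at most $5r_j+O((j+1)^{-a})$, so the learning curve is still $O(n^{-a})$. Yet every context of at most $m$ records now has risk $\Omega(m^{-a})$.

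# C ANALYSIS OF TABSELECT

**Algorithm 1** TabSelect

**Require:** frozen TFM $F$, teacher $t$, records $z_1,\dots,z_n$

1. Set $\mathcal C_0\leftarrow\varnothing$.
2. For $i=1,\dots,n$, evaluate Eq. (3) at $z_i$ with $p=F_{\mathcal C_{i-1}}$. With that probability, set $\mathcal C_i\leftarrow\mathcal C_{i-1}+z_i$. Otherwise, set $\mathcal C_i\leftarrow\mathcal C_{i-1}$.
3. Return $\widetilde{\mathcal C}=\mathcal C_J$, where $J$ is uniform on $\{0,\dots,n-1\}$.

Our main theorem allows an arbitrary teacher.

**Theorem 2 (Context compression)** *Let $F$ be Bayesian, and let $z_1,\dots,z_n$ be independent records of a task with $R_n<\infty$. For a fixed teacher with $s=\|t-\theta\|$,*
$$\mathbb E|\widetilde{\mathcal C}|\le3n\sqrt{R_n+s^2},\qquad\mathbb E\|F_{\widetilde{\mathcal C}}-t\|^2\le9(R_n+s^2).$$
*If the teacher is $F$ reading an independent random context whose size is uniform on $\{0,\dots,n-1\}$, then Eq. (4) holds.*

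*Proof:* Condition on $\mathcal C_i$. Write $p=F_{\mathcal C_i}$, $u_i=\|p-t\|$, and $\rho=\Phi(\mathcal C_i)/n$. The next step has the form of Lemma 3 with $A=1$ and $\bar g=\mathrm{TV}(t,p)$.

For fixed $x$, let $Y=\{y:t(y\mid x)>p(y\mid x)\}$. Then $t(Y)-p(Y)=\mathrm{TV}(t,p)$, so
$$\sum_yg(\theta-p)=\mathrm{TV}(t,p)\big(\theta(Y)-p(Y)\big)\ge\mathrm{TV}(t,p)^2-\mathrm{TV}(t,p)\,\mathrm{TV}(t,\theta).$$
By Cauchy–Schwarz, the mean over $x$ is at least $u_i^2-u_is$. Lemma 3 and the inequality $uv\le u^2/4+v^2$ give
$$\mathbb E[\Phi(\mathcal C_{i+1})\mid\mathcal C_i]\le\Phi(\mathcal C_i)-u_i^2+u_is+u_i\sqrt{\rho/2}+\rho\le\Big(1+\frac3{2n}\Big)\Phi(\mathcal C_i)+s^2-\frac{u_i^2}2.$$
By induction, every $\Phi(\mathcal C_i)$ has finite mean. Apply Lemma 4 to these means, with $h_0=nR_n$ and $T=n$:
$$\frac1n\sum_{i<n}\mathbb Eu_i^2\le2e^{3/2}(R_n+s^2)\le9(R_n+s^2).$$
This is the second claim. Given $\mathcal C_i$, the next record is kept with probability at most $\mathbb E_x\mathrm{TV}(t,p)\le u_i$. Summing over $i$ and applying Cauchy–Schwarz proves the first claim.

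For the random teacher, Eq. (9) gives $\mathbb Es^2\le eR_n/2\le1.36R_n$. The expected size is then at most $3n\sqrt{2.36R_n}\le5n\sqrt{R_n}$. By the triangle inequality, the expected risk is at most $(3\sqrt{2.36}+\sqrt{1.36})^2R_n\le34R_n$. □

**Rates at a fixed size.** By Markov's inequality, with probability at least $1/2$ the output has at most $20n\sqrt{R_n}$ records and risk at most $136R_n$. Taking $n\asymp m^2/H$ or $n\asymp m^{2/(2-a)}$, with sufficiently small constants, gives the upper bounds in the last column of Table 1. If this choice makes $n<1$, the bound is trivial because risk never exceeds one.

**Approximately Bayesian TFMs.** Definition 1 makes sense for any TFM, and the proof uses Eq. (1) only through Eq. (7). Suppose the left side of Eq. (7) exceeds the right side by at most $\kappa$. Each step then incurs an additional term of at most $\kappa u_i$. The first two bounds of Theorem 2 hold with $s+\kappa$ in place of $s$.

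# D ANALYSIS OF TABPATE-FEEDBACK

In this section, $P$ is the public candidate distribution, and both risks and $R_n$ are measured under it. If the test features have density at most $\Lambda$ with respect to $P$, the risk bound transfers with a factor $\Lambda$.

Fix public parameters $\tau\in(0,1/2]$, $n\ge\tau^{-2}$, $\Delta>0$, $\varepsilon\in(0,1]$, and $\delta\in(0,1/e]$. Set
$$T=\lceil\tau^2n\rceil,\qquad m=\lceil100n\sqrt\Delta\rceil,\qquad\sigma=\sqrt{32m\log(1/\delta)}/\varepsilon.$$

**Algorithm 2** TabPATE-Feedback

**Require:** frozen student $F$, teachers $t_1,\dots,t_K$ on the hashed partitions

1. Set $\mathcal C\leftarrow\varnothing$. Draw $J$ uniformly from $\{0,\dots,T-1\}$ and draw $Z\sim\mathrm{Lap}(\sigma)$.
2. Repeat $J$ times, stopping early if $|\mathcal C|=m$:
   - Draw $x\sim P$, a uniform $y\in\{0,1\}$, and a uniform $U\in[0,1]$.
   - Let $V$ count the teachers with $t_j(y\mid x)-F_{\mathcal C}(y\mid x)>U$.
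   - If $V+\mathrm{Lap}(2\sigma)\ge K/2+Z$, append $(x,y)$ to $\mathcal C$ and redraw $Z$.
3. Return $\mathcal C$.

Step 2 is the algorithm Sparse of Dwork & Roth (2014, Thm. 3.25). With these noise scales and at most $m$ positive answers, it is $(\varepsilon,\delta)$-DP for any adaptively chosen queries of sensitivity one.

**Theorem 3 (Private context compression)** *Algorithm 2 is $(\varepsilon,\delta)$-DP for every TFM and releases at most $m$ records. Suppose also that $F$ is Bayesian, that $\theta(y\mid x)\ge\tau$ for all records, and that*
$$R_n+\frac1K\sum_j\|t_j-\theta\|^2\le\Delta,\qquad K\ge16\sigma\log(200T).$$
*Then the released context has risk at most $600\Delta/\tau^2$ with probability at least $0.8$.*

*Proof:* For privacy, fix $J$ and all draws of $(x,y,U)$. The current context is then determined by the earlier answers. One record affects one partition, so each count $V$ has sensitivity one. The release is post-processing of Sparse.

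For accuracy, consider the process run for all $T$ steps without the size limit. Draw its at most $2T$ Laplace variables in advance. With probability at least $1-2Te^{-K/(16\sigma)}\ge0.99$, all of them have absolute value below $K/8$. Condition on any such values. Every acceptance then has more than $K/4$ votes in favor, and every rejection has more than $K/4$ votes against.

Let $s^2=\frac1K\sum_j\|t_j-\theta\|^2$, and let $S(x)$ be twice the root mean square error of the teachers at $x$. Then $\mathbb E_xS^2=4s^2$, and at most $K/4$ teachers err by more than $S(x)$. Each decision therefore agrees with a teacher whose error is at most $S(x)$.

Write $p$ for the current student and $e_y=\theta(y\mid x)-p(y\mid x)$. Acceptance implies $U<e_y+S$, and rejection implies $U\ge e_y-S$. The probability $\alpha(x,y)$ of accepting a given candidate thus satisfies
$$[e_y-S]_+\le\alpha(x,y)\le[e_y+S]_+.$$
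Lemma 3 applies with $g=\alpha/(2\theta)$ and $A=1/(2\tau)$. Let $E(x)=|e_0|=|e_1|$ and $u=\|p-\theta\|$. One label has $e_y=E$ and the other has $e_y=-E$, so
$$\sum_yg\,e_y\ge\frac{E[E-S]_+}2-\frac{E[S-E]_+}{2\tau}\ge\frac{E^2-S^2}4-\frac{S^2}{8\tau}\ge\frac{E^2}4-\frac{S^2}{4\tau}.$$
The mean of the right side is $u^2/4-s^2/\tau$. Moreover, $\bar g\le(E+S)/(2\tau)$, which gives
$$\sqrt{\mathbb E\bar g^2}\sqrt{\rho/2}\le(u+2s)\sqrt{\frac\rho{8\tau^2}}\le\frac{u^2}8+\frac{s^2}2+\frac\rho{2\tau^2}.$$
Combining these bounds and using $\tau\le1/2$,
$$\mathbb E[\Phi(\mathcal C')\mid\mathcal C]\le\Big(1+\frac1{\tau^2n}\Big)\Phi(\mathcal C)+\frac{s^2}{\tau^2}-\frac{u^2}8.$$
Since $\tau^2n\le T\le2\tau^2n$, Lemma 4 yields
$$\frac1T\sum_{i<T}\mathbb Eu_i^2\le8e^2\,\frac{R_n+s^2}{\tau^2}\le\frac{60\Delta}{\tau^2}.$$
By Markov's inequality, the risk after $J$ steps exceeds $600\Delta/\tau^2$ with probability at most $0.1$.

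Finally, each step accepts with probability at most $\mathbb E_x(E+S)\le u+2s$. The expected number of acceptances is therefore at most $T(\sqrt{60}/\tau+2)\sqrt\Delta\le9n\sqrt\Delta$. The size limit is reached with probability at most $0.09$, and otherwise Algorithm 2 agrees with the unlimited process. The three failure probabilities add up to $0.2$. □
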